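\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\ve}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cU}{\mathcal U}
\newcommand{\cA}{\mathcal A}
\newcommand{\cV}{\mathcal V}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{Diffusion Maps on Inertial Trajectories: Three Bandwidth Regimes and the Loss of the Density Normalization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Diffusion maps are often computed from molecular dynamics trajectories, on the grounds that their limit depends only on the equilibrium density $e^{-U}$ and on a normalization parameter $\alpha$. We determine how small the kernel width $h$ can be before this fails. Our data is the continuously observed position path, of duration $T$, of stationary underdamped Langevin dynamics with a smooth potential on a flat torus of dimension $n\ge2$, and $\alpha\in[0,1]$. We prove that there are three regimes, where $\ll$ requires a margin of a fixed power of $\log T$. If $T^{-1/(n-1)}\ll h\to0$, the eigenvalues and eigenvectors converge to those of the usual operator, with potential $2(1-\alpha)U$. If $T^{-1/(n-2)}\ll h\ll T^{-1/(n-1)}$, they converge to those of a different operator. For equal masses it is $\frac1n(\Delta-\nabla U\cdot\nabla)$ for every $\alpha$, and in general it has an explicit diffusion tensor that depends on the masses. For $n=2$ this regime has no lower limit on $h$. For $n\ge3$ and $h\ll T^{-1/(n-2)}$, every fixed rescaled eigenvalue tends to zero.
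\end{abstract}

\section{Introduction}

A long molecular simulation produces a cloud of configurations, from which one would like to extract a few slow coordinates. Nadler, Lafon, Coifman and Kevrekidis \cite{NLCK}, building on \cite{CL}, explained why the eigenvectors of a random walk on this cloud serve the purpose. For data with density $p=e^{-U}$, they let the sample size tend to infinity and then the kernel width tend to zero, and obtained the generator
\begin{equation}\label{Halpha}
\cH_\alpha=\Delta-2(1-\alpha)\nabla U\cdot\nabla .
\end{equation}
The normalization $\alpha$ thus selects the potential $2U$ ($\alpha=0$), the potential $U$ ($\alpha=1/2$), or the geometry alone ($\alpha=1$). Their calculation uses only the density of the data. It therefore seems equally applicable to simulations with inertia, whose positions have the same density, and this use is pointed out in \cite{TLL}.

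In this paper we ask how far the order of the two limits can be relaxed for such data. We find the smallest kernel width for which (\ref{Halpha}) holds, up to a power of a logarithm, and we identify what is computed below it. Over a polynomially wide range of smaller widths the diffusion map still converges to the eigenfunctions of an elliptic operator, so its output looks as regular as before. However, the potential is now $U$ for every $\alpha$, and the diffusion tensor has trace one instead of $n$. We also locate the lower end of this range.

The reason is geometric. A path with inertia is differentiable, and a narrow kernel sees it as a thin wire, soldered to itself wherever it nearly crosses. The kernel density estimate then measures the inverse speed along the wire, so dividing by it does nothing to remove $p$. The density enters only through the amount of wire in each region. The main work is to show that the crossings, which occupy a vanishing fraction of the wire, force every function of low energy to be close to a function of position.

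For independent samples, joint limits with rates are established in \cite{GGHS,CW,WR}. Concentration of graph Laplacians along a sampled Langevin diffusion is studied in \cite{BCS}, and estimation of the invariant measure from an elliptic diffusion path in \cite{DGNT}. In the graph Laplacian results, kernel averages are close to their population values, and the limit is the population one. Mixing times on the range of a lattice walk that fills a positive fraction of a torus are estimated in \cite{PS,CS}. Continuum limits of prescribed wire networks, including the dimensional factor in the diffusivity, appear in \cite{EHS,HV}. We know of no earlier result that identifies the limit of a diffusion map on a smooth trajectory when the density estimate is inconsistent, or that locates the two thresholds. Among our tools, the use of matrix concentration to compare a sparse random graph with a dense one comes from spectral sparsification \cite{SS,Tropp}. The treatment of degenerate weights in Appendix \ref{app:outer} follows a standard device for random conductances \cite{ADS}.

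\section{Problem Setup}

Let $n\ge2$, and let $U$ be a smooth function on $\mathbb T^n=\mathbb R^n/\mathbb Z^n$ such that $p=e^{-U}$ has integral one. Fix a friction $\gamma>0$ and a positive definite mass matrix $M$. We consider the stationary solution of
\begin{equation}\label{SDE}
dX_t=V_t\,dt,\qquad dV_t=-M^{-1}\nabla U(X_t)\,dt-\gamma V_t\,dt+\sqrt{2\gamma}\,M^{-1/2}dW_t .
\end{equation}
At each time, $X_t$ has density $p$ and $V_t$ is an independent centered Gaussian vector with covariance $M^{-1}$. The law of the process is invariant under reversing time and changing the sign of $V$. The data is the path $(X_t)_{0\le t\le T}$. Velocities are not observed.

We write $|x-y|$ for the distance on the torus. For the kernel $\exp(-|x-y|^2/2\ve)$ we put
\[
h=\sqrt\ve,\qquad u=Th^{n-1},\qquad \Lambda=\log T .
\]
The parameter $u$ is of the order of the number of passages through a ball of radius $h$. All limits are along sequences with $T\to\infty$ and $h\to0$, with $n,U,M,\gamma$ and $\alpha\in[0,1]$ fixed.

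\section{Diffusion Maps on a Trajectory}

\subsection{Finite Time}

Let $g(r)=(2\pi)^{-1/2}e^{-r^2/2}$, and define
\[
\kappa(s,t)=\frac1h\,g\Big(\frac{|X_s-X_t|}h\Big),\qquad q(s)=\int_0^T\kappa(s,t)\,dt,\qquad w=q^{-\alpha},
\]
\[
d(s)=\int_0^T\kappa(s,t)w(s)w(t)\,dt,\qquad Pf(s)=\frac1{d(s)}\int_0^T\kappa(s,t)w(s)w(t)f(t)\,dt .
\]
The operator $P$ is the limit of the $\alpha$-normalized Markov matrix of \cite{NLCK} as the interval between saved frames tends to zero. It does not depend on the constant in front of the kernel. It is compact, and self-adjoint for the first of the quadratic forms
\[
\cN(f)=\frac1T\int_0^T d(s)f(s)^2ds,
\]
\[
\cE(f)=\frac1{Th^2}\iint\kappa(s,t)w(s)w(t)\,(f(s)-f(t))^2\,ds\,dt .
\]
The second is the form of $2(I-P)/\ve$. Let $0=\hat\lambda_0\le\hat\lambda_1\le\dots$ be the min--max values of $\cE/\cN$. Those below $2/\ve$ are eigenvalues, and their eigenvectors $f_j$ are the diffusion map coordinates. We identify a function $\varphi$ on the torus with the function $t\mapsto\varphi(X_t)$.

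Let $\lambda_j(\cH)$ be the eigenvalues of $-\cH$, in increasing order. We say that the diffusion map \emph{converges to} $\cH$ if, for every fixed $j$,
\[
\hat\lambda_j\to\lambda_j(\cH)\qquad\text{and}\qquad \inf_\varphi\ \cN(f_j-\varphi)/\cN(f_j)\to0
\]
in probability, where $\varphi$ ranges over the eigenspace of $\lambda_j(\cH)$.

\subsection{The Three Limits}

For $V$ centered Gaussian with covariance $M^{-1}$, define
\begin{equation}\label{Hwire}
A=\frac{\E\big[|V|^{2\alpha-3}\,V\otimes V\big]}{\E|V|^{2\alpha-1}},\qquad
\cH_{\rm wire}\,\varphi=e^{U}\nabla\cdot\big(e^{-U}A\nabla\varphi\big).
\end{equation}
The expectations are finite because $n\ge2$. The matrix $A$ is positive definite with trace one. It equals $I/n$ when $M$ is a multiple of the identity.

\begin{theorem}\label{main}
In the setting of Section 2, there is a constant $B$ for which the following hold.
\begin{itemize}
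\item[(a)] If $Th^{n-1}\ge\Lambda^B$, the diffusion map converges to $\cH_\alpha$.
\item[(b)] If $Th^{n-1}\le\Lambda^{-B}$ and $Th^{n-2}\ge\Lambda^B$, it converges to $\cH_{\rm wire}$.
\item[(c)] If $n\ge3$ and $Th^{n-2}\le\Lambda^{-B}$, then $\hat\lambda_j\to0$ in probability for every $j$.
\end{itemize}
\end{theorem}

For $n=2$ the second condition in (b) is automatic. The failure of (\ref{Halpha}) does not require a logarithmic margin.

\begin{theorem}\label{lower}
In the same setting, if $Th^{n-1}\to0$, then $\hat\lambda_j\le\lambda_j(\cH_{\rm wire})+o(1)$ in probability for every $j$. In particular, the diffusion map does not converge to $\cH_\alpha$.
\end{theorem}

\section{The Wire Regime}

In this section we deduce Theorem \ref{main}(b) and Theorem \ref{lower} from three propositions. These are proved in Appendices \ref{app:dyn}--\ref{app:cross}, and parts (a) and (c) are proved in Appendix \ref{app:outer}. We write ``whp'' for ``with probability tending to one''. Put $\delta=u+1/T$, $\bar m=\E|V|^{2\alpha-1}$ and
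\[
\cN_0(\varphi)=\bar m\int\varphi^2p\,dx,\qquad \cE_0(\varphi)=\bar m\int\nabla\varphi\cdot A\nabla\varphi\;p\,dx .
\]

\begin{proposition}\label{smooth}
Suppose $\delta\to0$. There is $c>0$ such that whp, uniformly over trigonometric polynomials $\varphi$ of degree at most $\delta^{-c}$,
\[
\cN(\varphi)=(1+o(1))\,\cN_0(\varphi),\qquad \cE(\varphi)=(1+o(1))\,\cE_0(\varphi).
\]
\end{proposition}

The next statement says that a small perturbation cannot lower the energy of a smooth function. This is why the tensor $A$ is explicit.

\begin{proposition}\label{corrector}
Suppose $\delta\to0$. For every trigonometric polynomial $\psi$ and every $\eta>0$ there is a constant $C_{\psi,\eta}$ such that whp, for all $f\in L^2[0,T]$,
\[
|\cE(f,\psi)|\le\eta\,\cE(f)^{1/2}+C_{\psi,\eta}\,\cN(f)^{1/2}.
\]
\end{proposition}

Only the last statement uses the crossings.

\begin{proposition}\label{compact}
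There is a constant $b$ such that the following holds whp under the hypotheses of Theorem \ref{main}(b), if $B$ is large enough. For every $f\in L^2[0,T]$ there is a trigonometric polynomial $\varphi$ of degree at most $\Lambda^b$ with
\[
\|\nabla\varphi\|_2^2\le C\,\cE(f),\qquad \cN(f-\varphi)\le C\Lambda^{-1}\cE(f).
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{lower}]
Trigonometric polynomials are dense in $H^1$, so the bound follows from Proposition \ref{smooth} and the min--max principle. By Weyl's law,
\[
\lim_{j\to\infty}\lambda_j(\cH_{\rm wire})/\lambda_j(\cH_\alpha)=(\det A)^{1/n}\le 1/n .
\]
Hence $\hat\lambda_j$ does not tend to $\lambda_j(\cH_\alpha)$ for any sufficiently large $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
Take $B$ so large that $\Lambda^b\le\delta^{-c}$. Every subsequence has a further subsequence along which, almost surely, the conclusions of Theorem \ref{lower} and of the three propositions eventually hold, for all Fourier modes $\psi$ and rational $\eta$. We argue along such a subsequence.

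Let $f_0,\dots,f_j$ be $\cN$-orthonormal eigenvectors. Their energies $\hat\lambda_i$ are bounded. Let $\varphi_i$ be the polynomials given by Proposition \ref{compact}. By Proposition \ref{smooth}, they are asymptotically $\cN_0$-orthonormal, and $\cE(f_i-\varphi_i)$ is bounded. After a further extraction, $\hat\lambda_i\to\mu_i$, and $\varphi_i\to\varphi_i^\infty$ weakly in $H^1$ and strongly in $L^2$.

Proposition \ref{corrector} gives $\cE(f_i-\varphi_i,\psi)\to0$. The equation $\cE(f_i,\psi)=\hat\lambda_i\cN(f_i,\psi)$ therefore becomes, in the limit,
\[
\cE_0(\varphi_i^\infty,\psi)=\mu_i\,\cN_0(\varphi_i^\infty,\psi).
\]
So the $\varphi^\infty_i$ are $j+1$ orthonormal eigenfunctions of $-\cH_{\rm wire}$, and $\mu_j\ge\lambda_j(\cH_{\rm wire})$. Theorem \ref{lower} gives equality. Finally, $\varphi_j^\infty$ is a uniform limit of trigonometric polynomials, so Proposition \ref{smooth} gives $\cN(f_j-\varphi_j^\infty)\to0$.
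\end{proof}

\section{Examples}

\subsection{Equal Masses}

Let $M=I$. In regime (b) the limit is $\frac1n(\Delta-\nabla U\cdot\nabla)$ for every $\alpha\in[0,1]$. The choice $\alpha=1$ no longer removes the density, and $\alpha=0$ no longer doubles the potential. The choice $\alpha=1/2$ gives the intended eigenfunctions, but every relaxation time is too long by the factor $n$. For $n=3$, the widths $h=T^{-1/4}$, $T^{-3/4}$ and $T^{-5/4}$ fall in regimes (a), (b) and (c) respectively.

\subsection{A Reaction Coordinate that Depends on the Bandwidth}

Let $n=2$, $\alpha=1/2$, $M=\mathrm{diag}(m_1,m_2)$ and $U=U_1(x_1)+U_2(x_2)$. Suppose that the operators $\partial^2-U_i'\partial$ have spectral gaps $g_1<g_2$. In regime (a), the limit of the first nontrivial coordinate depends on $x_1$ alone, whatever the masses. Integrating (\ref{Hwire}) in polar coordinates gives
\[
A=\frac{\mathrm{diag}(\sqrt{m_2},\sqrt{m_1})}{\sqrt{m_1}+\sqrt{m_2}} .
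\]
If $m_2/m_1>(g_2/g_1)^2$, then $A_{22}g_2<A_{11}g_1$. In regime (b), the same trajectory then yields a first coordinate whose limit depends on $x_2$ alone.

\section{Summary and Discussion}

For the inertial dynamics (\ref{SDE}), the limit found in \cite{NLCK} holds down to $\ve=T^{-2/(n-1)}$ times a power of $\log T$, and fails when $\ve=o(T^{-2/(n-1)})$. Below that scale the equilibrium density of the positions no longer determines the limit. A range of bandwidths over which the rescaled spectrum is stable is therefore not evidence that (\ref{Halpha}) has been reached, since regimes (a) and (b) both produce one.

Our results concern the torus and the continuously observed path. We have not quantified how often frames must be saved for the wire limit to appear, and heavily subsampled data is outside our setting. We have not optimized $B$, or identified the limits inside the two logarithmic transition windows.

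\appendix

\section{Estimates for the dynamics}\label{app:dyn}

The constants $C,c>0$ do not depend on $T$ or $h$. We write $x\lesssim y$ for $x\le\Lambda^Cy$. An event is \emph{negligible} if its probability is $O(e^{-c\Lambda^2})$. A union of $T^C$ such events is negligible. We use four standard facts.

\medskip\noindent\emph{Gaussian bounds.} Let $(x_t,v_t)$ solve (\ref{SDE}) without noise, starting from $(x,v)$. The drift is Lipschitz, so by \cite[Theorem 1.1]{DM} the transition density of the process lifted to $\mathbb R^{2n}$, at time $t\le1$ and point $(x',v')$, is at most
\begin{equation}\label{gauss}
C\,t^{-3n/2}e^{-c|x'-x_t|^2/t^3}\cdot t^{-n/2}e^{-c|v'-v_t|^2/t}.
\end{equation}
It also has a lower bound of the same form.

\medskip\noindent\emph{Mixing.} By that lower bound, the Lyapunov function $1+|v|^2$ and Harris' theorem (see \cite{MSH}), the law at time $t$ is within $C(1+|v|^2)e^{-ct}$ of equilibrium in total variation. Pieces of the path separated by times of order $\Lambda^2$ can thus be coupled with independent copies, outside a negligible event. A sum over consecutive intervals of equal length at most one, covering a time of order $T$, can be divided into residue classes, each with of order $T/\Lambda^2$ independent terms. We call this \emph{splitting}.

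\medskip\noindent\emph{A two-point lower bound.} Let $\eta\le1$ and $0\le t<t'\le\ell\le c\eta^2$. Suppose that $\bar v=(y'-y)/(t'-t)$ has norm at most $2$, and that $\Gamma$ contains the ball of radius $\eta$ around $\bar v$. Then
\begin{equation}\label{bridge}
\Pr\big(X_t\in dy,\ X_{t'}\in dy',\ V\in\Gamma\text{ on }[0,\ell]\big)\ge c\,(t'-t)^{-n}\,dy\,dy' .
\end{equation}
To see this, compare with the measure under which $(X_0,V_0)$ is distributed as Lebesgue measure and $V-V_0=\sqrt{2\gamma}M^{-1/2}W$. The stochastic integrals in Girsanov's formula are $\int\nabla U(X)\cdot dV$ and $\int MV\cdot dV$. By It\^o's formula both are bounded on paths with $|V|\le3$, so the density is bounded below on these paths. Now condition on $V-V_0$, which stays within $\eta/2$ of zero with probability at least $1/2$. The map $(X_0,V_0)\mapsto(X_t,X_{t'})$ is affine with Jacobian $(t'-t)^n$, and $V$ stays within $\eta$ of its mean $\bar v$ over $[t,t']$.

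\medskip\noindent\emph{Khasminskii's argument.} Let $N(J)\ge0$ be a functional of the path segment over a time interval $J$. Suppose it is subadditive, increasing and continuous in $J$, and vanishes on points. If $\E_{x,v}N([0,S])\le a$ for all $(x,v)$, then from every starting point
\begin{equation}\label{khas}
\Pr\big(N([0,S])>2ka\big)\le2^{-k},\qquad k=1,2,\dots
\end{equation}
Indeed, restart each time $N$ reaches $2a$, and use Markov's inequality and the strong Markov property.

\medskip
Let $\Omega$ be the event that $|V_t|\le\Lambda$ on $[0,T]$. When $u\le1$ we also require that $|V_s-V_t|\le h^{1/4}$ for $|s-t|\le h^{3/4}$. The complement of $\Omega$ is negligible, because $V$ is an Ornstein--Uhlenbeck process plus a bounded Lipschitz term, and $u\le1$ implies $h\le T^{-1/(n-1)}$. On $\Omega$, when $u\le1$,
\begin{equation}\label{wbound}
q(s)\ge c/(1+|V_s|),\qquad w(s)\le C(1+|V_s|).
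\end{equation}
Put
\[
K(x,y)=h^{-1}e^{-|x-y|/2h},\qquad G(v)=|v|^{-1}+|v|^2,\qquad \Psi(v)=(|v|+h^{1/3})^{-1}.
\]

\begin{lemma}
If $u\le1$, $v\ne0$ and $L\ge1$, then
\begin{align}
\E_{x,v}\int_0^TK(x,X_t)(1+|V_t|)\,dt&\le CG(v),\label{ret1}\\
\E_{x,v}\int_{Lh}^TK(x,X_t)G(V_t)\,dt&\le CG(v)^C(L^{-1}+u).\label{ret2}
\end{align}
For any $u$, if $0<|v|\le\Lambda$ and $0\le k\le n-1$, then
\begin{equation}\label{ret3}
\E_{x,v}\int_0^1K(x,X_t)\Psi(V_t)^k\,dt\lesssim\Psi(v)^{k+1}.
\end{equation}
\end{lemma}

\begin{proof}
For $t\le1$, let $a(t)$ be the integral of $K(x,\cdot)$ against the position factor in (\ref{gauss}). Then $a(t)\le Ch^{-1}\min(1,h/t^{3/2})^n$.

We have $|v_t-v|\le|v|/2$ for $t\le c\min(1,|v|)$. Hence the torus distance $|x_t-x|$ is at least $|v|t/2$ for $t\le t_0=c\min(|v|,1/|v|)$. For these $t$, dividing the integral at distance $|v|t/4$ from $x$ gives $a(t)\le Ch^{-1}(h/|v|t)^n$. Thus $\int_0^{t_0}a\le C/|v|$, while $\int_{t_0}^1a\le C\min(h/t_0^2,1/h)\le C/t_0$. Altogether,
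\[
\int_0^1a\,dt\le C\min\big(|v|+|v|^{-1},\,h^{-1/3}\big),\qquad a(t)\le CG(v)^Ch^{n-1}t^{-n}.
\]

The velocity factor in (\ref{gauss}) integrates $|v'|^k$ to at most $C(1+|v|)^k$. For $k<n$, it integrates $|v'|^{-k}$ to at most $C(|v_t|+\sqrt t)^{-k}\le C\min(1,|v|)^{-k}$. These bounds control the contribution of $t\le1$ to all three claims. For $t>1$, applying (\ref{gauss}) over the last unit of time gives $\E_{x,v}K(x,X_t)G(V_t)\le Ch^{n-1}(1+|v|)^2$.
\end{proof}

\section{The forms along a single wire}

Here $\delta\to0$. For $t=s+hr\in[0,T]$ put
\[
\omega(s,r)=h\kappa(s,t)w(s)w(t),\qquad \omega_0(s,r)=|V_s|^{2\alpha}g(r|V_s|),
\]
and $Df(s,r)=(f(t)-f(s))/h$. Then $d=\int\omega\,dr$ and $\cE(f)=T^{-1}\iint\omega\,(Df)^2\,dr\,ds$. Also
\begin{equation}\label{moments}
\int_{\mathbb R}\omega_0\,dr=|V_s|^{2\alpha-1},\qquad\int_{\mathbb R}r^2\omega_0\,dr=|V_s|^{2\alpha-3}.
\end{equation}
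Write $\langle Y\rangle=\E[\one_\Omega\,T^{-1}\int_0^TY(s)\,ds]$.

\begin{proof}[Proof of Proposition \ref{smooth}]
Let $L=\delta^{-c_1}$, with $c_1$ so small that $L^3h^{1/4}\le1$ and $u\le1/L$. This is possible since $h^{n-1}\le\delta$. Let $H=L^{c_2}$, with $c_2$ small. On $\Omega$, for $|r|\le L$, the vector $y=(X_{s+hr}-X_s)/h$ satisfies
\begin{equation}\label{straight}
|y-rV_s|\le Lh^{1/4}.
\end{equation}

Suppose that $G(V_s)\le2H$ and $\frac12\le s\le T-\frac12$. By (\ref{straight}), the part of $q(s)$ with $|r|\le L$ equals $|V_s|^{-1}+O(1/L)$. To bound the square of the part with $r>L$, use
\[
\kappa(s,t)\kappa(s,t')\le CK(X_s,X_t)K(X_t,X_{t'}),\qquad t<t',
\]
then (\ref{ret1}) at time $t$ and (\ref{ret2}) at time $s$. The part with $r<-L$ is handled by time reversal. We obtain
\begin{equation}\label{qconv}
\Big\langle\one\{G(V_s)\le2H,\ \tfrac12\le s\le T-\tfrac12\}\,\big(q(s)-|V_s|^{-1}\big)^2\Big\rangle\le CH^C/L .
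\end{equation}
At such times, (\ref{wbound}) gives $|w(s)-|V_s|^\alpha|\le CH^2\,|q(s)-|V_s|^{-1}|$.

Let $\varphi,\psi$ be Fourier modes of degree at most $N$. In the integral for $\cE(\varphi,\psi)$, replace $\omega\,D\varphi\,D\psi$ by $\omega_0r^2(V_s\cdot\nabla\varphi)(V_s\cdot\nabla\psi)$, integrated over all real $r$. The expected absolute error on $\Omega$ has three parts.
\begin{itemize}
\item Times with $G(V_s)>H$ or $s\notin[1,T-1]$ contribute at most $CN^2(H^{-1}+T^{-1})$. This follows from (\ref{wbound}), (\ref{ret1}) and $\E[(1+|V|)G(V);\,G(V)>H]\le C/H$.
\item At the other times, the range $|r|>L$ contributes at most $CN^2H^C/L$, by (\ref{wbound}) and (\ref{ret2}).
\item At those times, the range $|r|\le L$ contributes at most $CN^4H^CL^{-1/2}$. Here we use (\ref{straight}), Taylor's formula, and (\ref{qconv}) at both $s$ and $s+hr$. Because of the Gaussian factor, integrating the error in the weights over $r$ costs only a power of $H$.
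\end{itemize}
For small $c_2$ the total is at most $CN^4\delta^c$.

By (\ref{moments}), what remains is the time average of $|V_s|^{2\alpha-3}(V_s\cdot\nabla\varphi)(V_s\cdot\nabla\psi)$. This variable has mean $\cE_0(\varphi,\psi)$ and $L^{3/2}$ norm at most $CN^2$. By truncation and mixing, its time average is within $CN^2T^{-c}$ of the mean in $L^1$. The same argument applies to $\cN$.

Now sum the errors over the $O(N^{2n})$ matrix entries, take $N$ to be a small power of $1/\delta$, and use Markov's inequality. The errors are small in the relative sense, because $\cN_0$ is coercive, $\cE_0$ is coercive modulo constants, and both $\cE$ and $\cE_0$ vanish on constants.
\end{proof}

We also record the following consequence. For a fixed compact $\Gamma\subset\mathbb R^n\setminus\{0\}$ and fixed $L_0$,
\begin{equation}\label{inverse}
\sup_{|r|\le L_0}\Big\langle\one\{V_s\in\Gamma,\ 2\le s\le T-2\}\,\big|\omega(s,r)^{-1}-\omega_0(s,r)^{-1}\big|\Big\rangle\le C\delta^c .
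\end{equation}
Indeed, $\omega^{-1}=q(s)^\alpha q(t)^\alpha/g(|y|)$, and $|a^\alpha-a_0^\alpha|\le a_0^{\alpha-1}|a-a_0|$ for $a,a_0>0$. So (\ref{inverse}) follows from (\ref{straight}), (\ref{qconv}) and the Cauchy--Schwarz inequality.

\begin{proof}[Proof of Proposition \ref{corrector}]
The flux $\Phi_0(s,r)=\omega_0\,r\,V_s\cdot\nabla\psi(X_s)$ satisfies $\E\int\Phi_0^2/\omega_0\,dr=\cE_0(\psi)$. There is a bounded stationary functional $\Phi(s,r)$ of the two-sided path such that
\[
\E\int(\Phi_0-\Phi)^2/\omega_0\,dr<\eta^2/2,
\]
$\Phi$ is uniformly Lipschitz in $s$, and $\Phi$ vanishes unless $|r|\le L_0$ and $V_s$ lies in a compact set not containing zero. To construct it, first multiply $\Phi_0$ by a continuous cutoff in $(r,V_s)$. Then replace the positive and negative parts $\Phi^\pm$ by $\inf_t(\Phi^\pm(t,r)+k|t-s|)$, with $k$ large. Dominated convergence applies at both steps. Finally, multiply $\Phi$ by a Lipschitz cutoff equal to one on $[4,T-4]$ and to zero outside $[3,T-3]$.

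By Proposition \ref{smooth}, (\ref{straight}), (\ref{inverse}) and the ergodic theorem, whp
\[
\frac1T\iint\frac{(\omega D\psi-\Phi)^2}{\omega}=\cE(\psi)-\frac2T\iint\Phi\,D\psi+\frac1T\iint\frac{\Phi^2}\omega<\eta^2 .
\]
So $\cE(f,\psi)$ is within $\eta\,\cE(f)^{1/2}$ of
\[
\frac1T\iint\Phi\,Df=\frac1T\int f(s)\int\frac{\Phi(s-hr,r)-\Phi(s,r)}h\,dr\,ds .
\]
The inner integral is bounded. On $\Omega$ it vanishes unless $2\le s\le T-2$ and $V_s$ lies in a slightly larger compact set. By (\ref{inverse}), the integral of $1/d\le\int_0^1\omega^{-1}dr$ over those times is whp at most $CT$. The Cauchy--Schwarz inequality bounds the last display by $C\cN(f)^{1/2}$.
\end{proof}

\section{The effect of the crossings}\label{app:cross}

We now prove Proposition \ref{compact}, working on $\Omega$. For $E\subset[0,T]$ let
\[
\cD(E)=h^{-2}\int_E\int_0^T\kappa(s,t)w(s)w(t)(f(s)-f(t))^2\,dt\,ds,
\]
so that $\cD([0,T])=T\cE(f)$.

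\subsection{The Resistance of a Short Piece}

Divide the torus into cubic \emph{cells} of equal side in $[h/2,h]$. Let $S(I)$ be the set of cells visited during an interval $I$. For $z\in S(I)$, put $I_z=\{t\in I:\mathrm{dist}(X_t,z)\le h\}$, and let $f_{I,z}$ be the average of $f$ over $I_z$. Let $f_I$ be this average for the first cell visited.

\begin{lemma}\label{resist}
Let $I,J\subset[0,T]$ be deterministic intervals with lengths in $[T^{-1/(2n)},1]$. Outside a negligible event, for all $f$,
\begin{equation}\label{one}
\int_I(f-f_I)^2\lesssim|I|^{3/2}\cD(I),\quad \int_Id\,(f-f_I)^2\lesssim|I|\,\cD(I),\quad\int_Id\lesssim|I|^{1/2}.
\end{equation}
If moreover $|X_s-X_t|\le h$ for some $s\in I$ and $t\in J$, then
\begin{equation}\label{two}
(f_I-f_J)^2\lesssim(|I|+|J|)^{1/2}\,(\cD(I)+\cD(J)).
\end{equation}
\end{lemma}

\begin{proof}
Put
\[
Q_z(E)=\frac1h\int_Ee^{-\mathrm{dist}(X_t,z)/h}\,\one\{|V_t|\le\Lambda\}\,dt,\qquad Q_z=Q_z([0,T]).
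\]
We first show that
\begin{equation}\label{rho}
\rho(I):=h\sum_{z\in S(I)}Q_z^2\lesssim\theta^{1/2},\qquad\theta=|I| .
\end{equation}
For a fixed set $S$ of cells, $N(E)=(h\sum_{z\in S}Q_z(E)^2)^{1/2}$ is subadditive. Let $\chi=\sum_{z\in S}e^{-\mathrm{dist}(\cdot,z)/2h}$. Then $\chi\le C$, $\int\chi\le Ch^n|S|$, and
\[
N(E)^2\le C\iint_{s<t,\ s,t\in E}\chi(X_s)K(X_s,X_t)\,\one\{|V_s|\le\Lambda\}\,ds\,dt .
\]
By (\ref{ret1}), $\E_{x,v}N(E)^2\lesssim\int_E\E_{x,v}[\chi(X_s)/|V_s|]\,ds$. By (\ref{gauss}), the integrand is at most $Cs^{-1/2}$ for $s\le1$, and at most $C\min(s,1)^{-2n}\int\chi$ for all $s$. Thus $\E_{x,v}N([0,\theta])^2\lesssim\theta^{1/2}$ for any $S$. If $|S|\lesssim\theta/h$, then also
\[
\E_{x,v}N([0,T])^2\lesssim\theta^{1/2}+(\theta^{-2n}+T)h^{n-1}\theta\lesssim\theta^{1/2}.
\]
Apply (\ref{khas}) with $k=\lceil\Lambda^2\rceil$ three times. On $I$ itself, take $S$ to be all cells. On the future of $I$, take $S=S(I)$, which is known at the end of $I$ and has size $\lesssim\theta/h$. On the past of $I$, do the same after time reversal. This proves (\ref{rho}).

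The rest is deterministic. For $z\in S(I)$ we have $h/\Lambda\le|I_z|\le ChQ_z$, and so $Q_z\gtrsim1$. On $I_z$ we have $q\le CQ_z$, hence $w\gtrsim1/Q_z$ and, by (\ref{wbound}), $d\lesssim Q_z$. If $z'\in S(J)$ is within $h$ of $z$, then $\kappa\ge c/h$ on $I_z\times J_{z'}$. Therefore
\[
\int_{I_z}\int_{J_{z'}}(f(s)-f(t))^2\,dt\,ds\lesssim h^3Q_zQ_{z'}\cD(I_z).
\]
This also applies with $J=I$. Jensen's inequality gives
\begin{equation}\label{step}
(f_{I,z}-f_{J,z'})^2\lesssim hQ_zQ_{z'}\cD(I_z),\qquad\int_{I_z}(f-f_{I,z})^2\lesssim h^2Q_z^2\,\cD(I_z).
\end{equation}

Any two cells of $S(I)$ are joined by a self-avoiding chain of touching cells of $S(I)$, and $\sum_z\cD(I_z)\le C\cD(I)$. The Cauchy--Schwarz inequality along the chain gives $(f_{I,z}-f_I)^2\lesssim\rho(I)\cD(I)$. Together with (\ref{step}) and (\ref{rho}), this proves (\ref{two}). It also proves (\ref{one}), because $\int_Id\lesssim\rho(I)$, $h^2Q_z^2\le|I|\rho(I)$ and $h^2Q_z^3\lesssim\rho(I)^2$.
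\end{proof}

It suffices to control $f$ at times when one chosen velocity component is not too small.

\begin{lemma}\label{usable}
There is a constant $a$ with the following property. Let $v_*=\Lambda^{-a}$ and $\cU=\{t\in[0,T]:|V_t\cdot e_2|\ge v_*\}$. Then whp, for all $f$,
\[
\cN(f)\le\Lambda^{-1}\cE(f)+\frac{\Lambda^C}T\int_\cU f^2 .
\]
\end{lemma}

\begin{proof}
Divide $[0,T]$ into intervals $I$ of equal length $\theta\asymp\Lambda^{-a'}$. By (\ref{gauss}), the expectation of $|I\setminus\cU|$ is at most $Cv_*\theta^{1/2}$, from any state at the start of $I$. Take $a=a'+3$. Then (\ref{khas}) shows that whp $|I\cap\cU|\ge\theta/2$ for all $I$. By (\ref{one}),
\[
f_I^2\lesssim\theta^{-1}\int_{I\cap\cU}f^2+\theta^{1/2}\cD(I),
\qquad
\int_Id\,f^2\lesssim\theta\,\cD(I)+\theta^{-1/2}\int_{I\cap\cU}f^2 .
\]
The implied power of $\Lambda$ does not depend on $a'$. Choose $a'$ large and sum over $I$.
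\end{proof}

\subsection{The Graph of Crossings}

From now on $a$ is fixed. Let $R=1/\lceil\Lambda^b\rceil$, and divide the torus into \emph{boxes} of side $R$. We choose first $b$ and then $B$ large. The powers of $\Lambda$ hidden in $\lesssim$ depend on neither.

\begin{lemma}\label{expander}
Whp, for every $f$ there is a function $F$, constant on boxes, with
\[
\frac1T\int_\cU(f(t)-F(X_t))^2\,dt\lesssim R^{1/2}\cE(f).
\]
\end{lemma}

\begin{proof}
\emph{Anchors and connectors.} Divide $[0,T]$ into intervals $I_i$ of equal length in $[R,2R]$, their number being a multiple of three. Call $I_i$ an \emph{anchor} if $|V\cdot e_2|\ge v_*/2$ and $|V|\le\Lambda$ throughout it. For large $b$, outside a negligible event, every $I_i$ that meets $\cU$ is an anchor.

Until the last step we use only anchors in $[0,2T/3]$. Let $\cA(z)$ be the set of those that visit the box $z$. An anchor visits $\lesssim1$ boxes. A given interval is an anchor visiting $z$ with probability between $cR^n$ and $C(\Lambda R)^n$. By splitting and Chernoff's bound, whp
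\begin{equation}\label{count}
TR^{n-1}\lesssim|\cA(z)|\lesssim TR^{n-1}\qquad\text{for all }z.
\end{equation}
The same holds for the anchors in $[T/3,2T/3]$.

Put $\eta=v_*/(100\Lambda)$ and $k_*=\lceil\Lambda^2/\eta\rceil$. For $1\le l\le T/(5\Lambda^2)$, let $J_l$ be the interval of length $2k_*R$ starting at $3T/4+l\Lambda^2$. By mixing, we may treat the pieces of path on the $J_l$ as independent of each other and of the path on $[0,2T/3]$. Call $J_l$ a \emph{connector} if $|V-e_1|\le\eta$ throughout it.

Let $Z_{il}=1$ if $I_i$ is an anchor, $J_l$ is a connector, and the set
\[
C_{il}=\{(s,t)\in I_i\times J_l:\ |X_s-X_t|\le h\}
\]
is nonempty. Otherwise let $Z_{il}=0$. Put $\beta=R^2h^{n-2}$ and $\Theta=T\beta/R$. By hypothesis, $T\beta\ge\Lambda^{B-2b}/4$.

\emph{Degrees.} If $Z_{il}=1$, each of the two pieces spends time at least $h/\Lambda$ within $2h$ of the other. That neighborhood has volume $\lesssim Rh^{n-1}$, and each piece has duration $\lesssim R$. So, conditionally on either piece, $\Pr(Z_{il}=1)\lesssim\beta$. By Chernoff's bound and splitting, outside a negligible event,
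\begin{equation}\label{degree}
\sum_lZ_{il}\lesssim\Theta\quad\text{for all }i,\qquad\sum_iZ_{il}\lesssim\Theta\quad\text{for all }l.
\end{equation}

\emph{Joining two anchors.} Suppose that $Z_{il}=1$ and $(s,t),(s',t')\in C_{il}$. Then $|(s-s')\bar v-(t-t')\bar v'|\le2h$, where $\bar v$ and $\bar v'$ are mean velocities of the anchor and of the connector. The determinant of their first two components has absolute value at least $v_*/5$. Hence $|s-s'|+|t-t'|\lesssim h$, and $C_{il}$ has area $|C_{il}|\lesssim h^2$.

Condition on the anchors. Let $z'=z+k_*Re_1$, $i\in\cA(z)$ and $i'\in\cA(z')$. Measure time from the start of $J_l$, and take $t\in[0,R]$ and $t'\in[k_*R,(k_*+1)R]$. If $y$ and $y'$ are within $h$ of the two anchors, then $(y'-y)/(t'-t)=e_1+O(\Lambda/k_*)$. For large $b$, (\ref{bridge}) therefore applies with radius $\eta/2$, and gives
\[
\E\big[\,|C_{il}|\,|C_{i'l}|\,;\ J_l\text{ is a connector}\big]\ge cR^4h^{2n}(k_*R)^{-n}.
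\]
With the area bound, this yields
\begin{equation}\label{pair}
\Pr(Z_{il}=Z_{i'l}=1\mid\text{anchors})\gtrsim\beta^2R^{-n}.
\end{equation}

\emph{Concentration.} For real numbers $\xi_i$ indexed by the disjoint union $\cA(z)\cup\cA(z')$, define
\[
\cV_z=\min_m\sum_i(\xi_i-m)^2,\qquad
Y_{z,l}=\sum_{i\in\cA(z)}\sum_{i'\in\cA(z')}Z_{il}Z_{i'l}(\xi_i-\xi_{i'})^2 .
\]
Redefine $Y_{z,l}$ to be zero if the second bound in (\ref{degree}) fails for $l$. Then, for every real $m$,
\begin{equation}\label{star}
Y_{z,l}\lesssim\Theta\sum_{i\in\cA(z)\cup\cA(z')}Z_{il}(\xi_i-m)^2 .
\end{equation}
In particular $Y_{z,l}\lesssim\Theta\cV_z$.

Outside a negligible set of anchor configurations, the conditional probability of this redefinition is $O(e^{-c\Lambda^2})$. Since $\beta\ge1/T$, it does not affect (\ref{pair}). Moreover
\[
\sum_{i\in\cA(z)}\sum_{i'\in\cA(z')}(\xi_i-\xi_{i'})^2\ge\min(|\cA(z)|,|\cA(z')|)\,\cV_z .
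\]
By (\ref{count}) and (\ref{pair}), the conditional mean of $\sum_lY_{z,l}$ is thus $\gtrsim R\Theta^2\cV_z$.

We use the matrix Chernoff inequality \cite[Theorem 1.1]{Tropp}. It concerns a sum of independent positive semidefinite $k\times k$ matrices, each of norm at most $\sigma$. If the mean of the sum has least eigenvalue $\mu$, then the sum has least eigenvalue at least $\mu/2$, except with probability at most $ke^{-\mu/(8\sigma)}$. Apply it to the forms $Y_{z,l}$ on the orthogonal complement of the constants. Here $k\le T/R$ and $\mu/\sigma\gtrsim R\Theta=T\beta$. For large $B$ we conclude that whp
\begin{equation}\label{gap}
R\Theta^2\,\cV_z\lesssim\sum_lY_{z,l}\qquad\text{for all $z$ and all }\xi .
\end{equation}

\emph{Conclusion.} Take $\xi_i=f_{I_i}$, and take $m=f_{J_l}$ in (\ref{star}). Sum (\ref{gap}) over $z$, and use (\ref{two}) and (\ref{degree}):
\[
R\Theta^2\sum_z\cV_z\lesssim\Theta R^{1/2}\sum_{i,l}Z_{il}\big(\cD(I_i)+\cD(J_l)\big)\lesssim\Theta^2R^{1/2}\,T\cE(f).
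\]
By time reversal, the same bound holds for the anchors in $[T/3,T]$. In each box, the two families share a fraction $\gtrsim1$ of their members, namely those in the middle third. The shared members control the difference between the two means. So, if $F_z$ is the mean of $f_{I_i}$ over all anchors in $[0,T]$ that visit $z$,
\[
R\sum_z\ \sum_{\text{anchors $I_i$ visiting }z}(f_{I_i}-F_z)^2\lesssim R^{1/2}\,T\cE(f).
\]
The first inequality in (\ref{one}) completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{compact}}

It remains to bound the gradient of $F$ without losing a power of $\Lambda$. Let $N=\lceil R^{1/(4n)}/h\rceil$, $\theta=Nh$ and $\Gamma=\{v:v\cdot e_2\ge1/4,\ |v|\le2\}$. Call $(s,r)\in[2,T-3]\times[1,2]$ \emph{steady} if $V\in\Gamma$ on $[s,s+2\theta]$. Call it \emph{good} if in addition
\[
\sum_{k=0}^{N-1}\omega(s+khr,r)^{-1}\le C_0N .
\]
For a large constant $C_0$, (\ref{inverse}) and Markov's inequality show that whp the steady pairs that are not good have measure at most $\delta^cT$. For a good pair, the Cauchy--Schwarz inequality gives
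\[
(f(s+\theta r)-f(s))^2\le C_0Nh^2\sum_{k=0}^{N-1}\big(\omega\,(Df)^2\big)(s+khr,r).
\]
The integral of the right side over the good pairs is at most $C_0\theta^2T\cE(f)$. Both $s$ and $s+\theta r$ lie in $\cU$, and $\theta^2\ge R^{1/4}$. For large $b$, Lemma \ref{expander} therefore yields
\begin{equation}\label{transl}
\frac1T\iint_{\rm good}\big(F(X_{s+\theta r})-F(X_s)\big)^2\,dr\,ds\le C\theta^2\cE(f).
\end{equation}

Let $z,z'$ be boxes containing points $x,x'$ with $|x'-x-\theta e_2|\le\theta/10$. Consider the measure of the set of steady pairs with $X_s\in z$ and $X_{s+\theta r}\in z'$. Its mean is at least $cTR^{2n}\theta^{-n}$ by (\ref{bridge}), and its variance is $O(T)$ by mixing. Take $B$ so large that $\delta^c=o(R^{2n})$. By Chebyshev's inequality, whp every such $(z,z')$ receives good pairs of measure at least $cTR^{2n}\theta^{-n}$. Similarly, whp every box is occupied for a time at most $CTR^n$. These events do not depend on $f$. Hence (\ref{transl}) implies
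\[
\theta^{-n}\int_{|y-\theta e_2|\le\theta/10}\|F(\cdot+y)-F\|_2^2\,dy\le C\theta^2\cE(f).
\]
By Plancherel's identity, $\sum_k\min(1,\theta^2|k|^2)|\hat F(k)|^2\le C\theta^2\cE(f)$.

Let $\varphi$ be the part of the Fourier series of $F$ with $|k|\le1/\theta$. Then $\|\nabla\varphi\|_2^2\le C\cE(f)$ and $\|F-\varphi\|_2^2\le C\theta^2\cE(f)$. The squared oscillation of $\varphi$ on a box is at most $CR^2\theta^{-n}\cE(f)\le C\theta^2\cE(f)$. With the occupation bound and Lemma \ref{expander}, this gives
\[
\frac1T\int_\cU(f-\varphi)^2\le C\theta^2\cE(f).
\]
By Proposition \ref{smooth}, $\cE(f-\varphi)\le C\cE(f)$. Lemma \ref{usable} now gives $\cN(f-\varphi)\le C(\Lambda^{-1}+\Lambda^C\theta^2)\cE(f)$, which is the claim when $b$ is large. \qed

\section{The two outer regimes}\label{app:outer}

\subsection{Proof of Theorem \ref{main}(a)}

A slow passage can deposit much more time in a cell than its mean occupation, so we work with moments instead of uniform convergence of the density estimate.

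Let $\nu$ be the normalized occupation measure and $k(x,y)=(2\pi h^2)^{-n/2}e^{-|x-y|^2/2h^2}$. Redefine $q=\int k(\cdot,y)\,d\nu(y)$, and let $\sigma=q^{-\alpha}\nu$. Eigenvectors of $P$ with nonzero eigenvalue are functions of position. Up to a common factor, the forms on such functions are
\[
\cN(f)=\iint k(x,y)f(x)^2\,d\sigma\,d\sigma,\qquad\cE(f)=h^{-2}\iint k(x,y)(f(x)-f(y))^2\,d\sigma\,d\sigma .
\]

\emph{Occupation of cells.} Fix an integer $J$ and use cells of side $a=1/\lceil J/h\rceil$. Constants may depend on $J$ unless stated otherwise. Let $\ell$ be the step function $\nu(z)/|z|$, and let $m=n+1$. Put $O=h^{-1}\int_0^1\one\{X_t\in z,\ |V_t|\le\Lambda\}\,dt$. Ordering the times and iterating (\ref{ret3}) gives
\[
\E O^i\lesssim h^{n-1}\,\E\Psi(V)^{i-1}\lesssim h^{n-1},\qquad1\le i\le m,
\]
since $\log(1/h)\le\Lambda$ in this regime. By splitting and Rosenthal's inequality,
\[
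\E\big[\one_\Omega\|\ell-p\|_m^m\big]\le\Lambda^C(u^{-m/2}+u^{1-m})+o(1)\to0 .
\]
A sum of independent nonnegative variables $O_i$ falls below half its mean with probability at most $\exp(-(\sum\E O_i)^2/(8\sum\E O_i^2))$. Here the exponent has size $\gtrsim u$. So whp $\ell\ge c$ everywhere. Passing to subsequences, we may assume that almost surely, for every $J$, $\ell\to p$ in $L^m$ and eventually $\ell\ge c$.

The step function $Q_z=\sum_{z'}e^{-\mathrm{dist}(z,z')/h}\ell_{z'}$ is bounded in $L^m$. In particular $\max Q\le Ch^{-n/m}\le C/h$. On the cell $z$,
\begin{equation}\label{dense}
c\ell_z\le q\le CQ_z,\qquad cQ_z^{-\alpha}\le\frac{\sigma(z)}{|z|}\le C\ell_z^{1-\alpha},\qquad\int k(\cdot,y)\,d\sigma(y)\le CQ_z^{1-\alpha}.
\end{equation}

Replacing $\nu$ by its averages on cells of side about $h/J'$ changes $q$ by $O(Q/J')$, uniformly in $J'$. Letting $J'\to\infty$ shows that the step function $\sup_z|q-p|$ tends to zero in $L^m$. As $q\ge c$, it follows that $\sigma(z)/|z|\to p^{1-\alpha}$ in $L^m$, for every $J$. The same replacement, applied to $\sigma$, shows that for smooth $\varphi$
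\begin{equation}\label{denselim}
\cN(\varphi)\to\int\varphi^2p^{2-2\alpha},\qquad\cE(\varphi)\to\int|\nabla\varphi|^2p^{2-2\alpha}.
\end{equation}
These are the forms of $-\cH_\alpha$. Thus $\limsup\hat\lambda_j\le\lambda_j(\cH_\alpha)$.

\emph{Compactness.} Suppose $\cE(f)+\cN(f)\le C$, and let $F$ be the $\sigma$-average of $f$ on each cell. The energy within cells, together with (\ref{dense}), gives
\[
\cN(f-F)\le Ch^2(\max Q)\,\cE(f)\to0 .
\]
For fixed $y\in\mathbb Z^n$, put $D_yF=(F(\cdot+ay)-F)/h$. By Jensen's inequality and (\ref{dense}), $\int(F^2+(D_yF)^2)Q^{-2\alpha}$ is bounded. By H\"older's inequality, $F$ and $D_yF$ are bounded in $L^r$, where $1/r=1/2+\alpha/m<1$.

Let $1/s=1/r-1/m$. Since $m>n$, the Rellich theorem, applied to the multilinear interpolant of $F$, gives a subsequence with $F\to\varphi$ in $L^s$. We have $2/s+(2-2\alpha)/m=1$. So (\ref{dense}) and H\"older's inequality give
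\begin{equation}\label{denseapprox}
\limsup\cN(f-\psi)\le C\|\varphi-\psi\|_s^2\qquad\text{for all smooth }\psi .
\end{equation}
By (\ref{denselim}) this property determines $\varphi$, which is therefore the same for all $J$.

\emph{Lower semicontinuity.} Apply Jensen's inequality to each pair of cells $(z,z+ay)$, replacing $k$ by its infimum on the pair. The weights $\sigma(z)\sigma(z+ay)/|z|^2$ converge in measure to $p^{2-2\alpha}$, and $D_yF\to(y/J)\cdot\nabla\varphi$ weakly in $L^r$. Egorov's theorem and weak lower semicontinuity give
\[
\liminf\cE(f)\ge\sum_{y\in\mathbb Z^n}\frac{e^{-(|y|+\sqrt n)^2/2J^2}}{(2\pi)^{n/2}J^n}\int\Big(\frac yJ\cdot\nabla\varphi\Big)^2p^{2-2\alpha}.
\]
As $J\to\infty$, the right side tends to $\int|\nabla\varphi|^2p^{2-2\alpha}$.

Apply this to orthonormal eigenvectors $f_0,\dots,f_j$. By (\ref{denselim}) and (\ref{denseapprox}), their limits $\varphi_i$ are orthonormal in $L^2(p^{2-2\alpha})$. The energy of $\varphi_i$ is at most $\liminf\hat\lambda_i\le\lambda_i(\cH_\alpha)$. By induction on $i$, equality holds and $\varphi_i$ is an eigenfunction. It is smooth, so (\ref{denseapprox}) gives $\cN(f_i-\varphi_i)\to0$. \qed

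\subsection{Proof of Theorem \ref{main}(c)}

Fix $S\ge1$. Almost surely the velocity does not vanish on $[0,S+1]$, because its law is absolutely continuous with respect to that of a Brownian motion in $\mathbb R^n$.

The curve is also almost surely injective on this interval. Indeed, fix $\tau>0$ and consider the pairs of times at least $\tau$ apart whose positions are within $r$. By (\ref{gauss}), this set has expected area $O(r^n)$. A self-intersection with time lag greater than $\tau$ would give it area at least of order $r^2$ as $r\to0$. Since $n\ge3$, Fatou's lemma excludes this.

Let $r=h\log(1/h)$. On $\Omega$, if the path after time $S+1$ comes within $r$ of $X([0,S])$, then it spends time at least $r/\Lambda$ in a tube of volume at most $CS\Lambda r^{n-1}$. Given the path up to time $S$, the position after time $S+1$ has bounded density. The probability of such an approach is therefore at most $CS\Lambda^2Tr^{n-2}$. The function $h\log(1/h)$ is increasing near zero, so the hypothesis bounds this by $CS\Lambda^{n-B}$, which tends to zero for $B>n$.

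Thus whp $\kappa(s,t)$ is smaller than any power of $h$ when $s\le S$ and $t>S+1$, while $T\le h^{-n}$ and $w\le C\Lambda$. Only an embedded $C^1$ curve contributes to the forms on $C_c^1(0,S)$. By dominated convergence, as in (\ref{moments}), for such $f$ we have in probability
\[
T\cN(f)\to\int_0^S|V_t|^{2\alpha-1}f^2\,dt,\qquad T\cE(f)\to\int_0^S|V_t|^{2\alpha-3}(f')^2\,dt .
\]
Take $f(t)=\chi\big(\int_0^t|V|\big/\int_0^S|V|\big)$, with $\chi$ in a fixed $(j+1)$-dimensional subspace of $C^1_c(0,1)$. By the ergodic theorem, the ratio of the second limit to the first is almost surely $O(S^{-2})$ as $S\to\infty$, uniformly in $\chi\neq0$. The min--max principle gives $\hat\lambda_j\to0$ in probability. \qed

\end{document}
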